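\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A short proof of the uniqueness of solution of the weighted 1-norm minimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted norm minimization is a standard way of bringing a support estimate $T$ into compressed sensing. For the problem
$$
\min\; w\|z_T\|_1+\|z_{T^c}\|_1 \ \text{ subject to } Az=y,\quad w\in[0,1],
$$
Najiya, Sonkar and Sastry proved uniqueness of the solution under a condition on the restricted isometry and restricted orthogonality constants of $A$. This paper derives their theorem, under a weaker hypothesis, from one application of the definition of each constant. The proof needs no dual certificate, no splitting into blocks and no decomposition into sparse vectors.
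\end{abstract}

\section{Introduction}
Compressed sensing seeks a sparse vector $x\in\mathbb{R}^n$ from measurements $y=Ax\in\mathbb{R}^m$ with $m<n$. When an estimate $T$ of the support is available, one may minimize a 1-norm in which the entries in $T$ carry a reduced weight $w$. Vaswani and Lu \cite{VL} studied the weight $w=0$, and general weights were treated in \cite{FMSY}, \cite{MS}, \cite{CL}. The main theorem of Najiya, Sonkar and Sastry \cite{NSS} is a uniqueness condition for all $w\in[0,1]$ that extends the condition of Cand\`es and Tao \cite{CT}. Its proof uses a dual certificate from \cite{CT}, which is built from an infinite series of corrections.

The certificate can be avoided by working with a null vector $h$ of $A$. The difficulty is then to bound the inner product between the images under $A$ of the large entries of $h$ and of its tail, because the tail is not sparse. The usual arguments break the tail into sparse pieces, either consecutive blocks \cite{FR} or, for sharp constants, the terms of an inductively constructed decomposition \cite{CZ}, \cite{CZ2}, \cite{XX}. The proof given here keeps the tail whole. The inner product is at most a weighted sum of correlations with the columns of $A$, and such a sum is greatest when all the weight sits on the largest correlations. These few correlations are controlled directly by restricted orthogonality. The closest earlier argument is that of Cai and Zhang \cite{CZ}, adapted to weights by Chen and Li \cite{CL}. We follow its outline, and the observation above takes the place of its key lemma.

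Sections II and III fix the notation and state the earlier results without and with prior support information. Section IV contains the proof, a comparison with the earlier proofs, and a refinement that depends on the weight. Section V concludes.

\section{Compressed sensing}
Let $A\in\mathbb{R}^{m\times n}$ have columns $a_1,\dots,a_n$, and write $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$, the vector $z_S$ agrees with $z$ on $S$ and is zero elsewhere. A vector is $s$-sparse if it has at most $s$ nonzero entries. The function $\sgn$ acts entrywise, with $\sgn 0=0$. In the absence of prior information, one solves
\begin{equation}\label{P1}
(P_1)\quad \min \|z\|_1 \ \text{ subject to } Az=y.
\end{equation}
The restricted isometry constant $\delta_s$ is the least number for which
\begin{equation}\label{ric}
(1-\delta_s)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta_s)\|z\|_2^2
\end{equation}
whenever $z$ is $s$-sparse. For $s+\tilde s\le n$, the restricted orthogonality constant $\theta_{s,\tilde s}$ is the least number for which
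\begin{equation}\label{roc}
|\langle Az,Av\rangle|\le\theta_{s,\tilde s}\|z\|_2\|v\|_2
\end{equation}
whenever $z$ is $s$-sparse, $v$ is $\tilde s$-sparse and their supports are disjoint. We abbreviate $\theta_{s,s}$ to $\theta_s$. Since an $s$-sparse vector is also $2s$-sparse, $\theta_s\le\theta_{s,2s}$.

The next three results are recalled for comparison only. None of them is used in our proofs.

\begin{theorem}\label{thmCT}
(Cand\`es and Tao \cite{CT}): If $\delta_s+\theta_s+\theta_{s,2s}<1$, then every $s$-sparse $x$ is the unique minimizer of (\ref{P1}) with $y=Ax$. \qed
\end{theorem}

\begin{theorem}\label{thmCZ}
(Cai and Zhang \cite{CZ}): The same conclusion holds if $\delta_s+\theta_s<1$. \qed
\end{theorem}

It is also shown in \cite{CZ} that the bound $1$ cannot be raised. The work in Theorem \ref{thmCZ} lies in the following extension of (\ref{roc}) to vectors that need not be sparse.

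\begin{lemma}\label{lemCZ}
(Cai and Zhang \cite[Lemma 5.1]{CZ}): Let $z$ and $v$ have disjoint supports, with $z$ being $s$-sparse, $\|v\|_\infty\le\lambda$ and $\|v\|_1\le\lambda\tilde s$. Then $|\langle Az,Av\rangle|\le\theta_{s,\tilde s}\|z\|_2\,\lambda\sqrt{\tilde s}$. \qed
\end{lemma}

\section{Compressed sensing with partial support constraint}
From now on, $x\in\mathbb{R}^n$ is supported on $N\subseteq[n]$ and $y=Ax$. The support estimate $T\subseteq[n]$ is arbitrary, so it may contain indices outside $N$. Put
$$
\Delta=N\setminus T,\quad k=|T|,\quad u=|\Delta|,\quad r=k+u,
$$
and assume $r\ge1$. For $w\in[0,1]$, let $\|z\|_{1,w}=w\|z_T\|_1+\|z_{T^c}\|_1$. The weighted problem of \cite{FMSY} is
\begin{equation}\label{Pw}
(P_{1,w})\quad \min\|z\|_{1,w}\ \text{ subject to } Az=y.
\end{equation}
It reduces to (\ref{P1}) at $w=1$ and to the problem of \cite{VL} at $w=0$. Mansour and Saab \cite{MS} characterized exact recovery by a weighted null space property. Chen and Li \cite{CL} obtained stable recovery conditions from Lemma \ref{lemCZ}. With
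$$
\rho=\sqrt{\frac{kw^2+u}{k+u}}\in[0,1],
$$
the theorem to be reproved reads as follows.

\begin{theorem}\label{thmNSS}
(Najiya, Sonkar and Sastry \cite{NSS}): Let $w\in[0,1]$. If
\begin{equation}\label{condNSS}
\rho\,\theta_r+\delta_r+\theta_{r,2r}<1,
\end{equation}
then $x$ is the unique minimizer of (\ref{Pw}).
\end{theorem}

\begin{remark}
The companion result of \cite{NSS} gives uniqueness for the objective $w\|z_T\|_0+\|z_{T^c}\|_0$ when $\delta_{k+2u+\lceil wt\rceil}<1$. Here $t=|T\cap N|$, and $\|\cdot\|_0$ counts nonzero entries. Its proof there is already a short count. A feasible $z$ whose objective value is at most that of $x$ has $\|z_{T^c}\|_0\le wt+u$. Hence the null vector $z-x$ has at most $k+2u+wt$ nonzero entries, and it vanishes by (\ref{ric}).
\end{remark}

\section{Uniqueness of solution of weighted 1-norm problem}
Since $\rho\,\theta_r\ge0$ and $\theta_r\le\theta_{r,2r}$, condition (\ref{condNSS}) implies $\delta_r+\theta_r<1$. Theorem \ref{thmNSS} is therefore contained in the following statement.

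\begin{theorem}\label{main}
If
\begin{equation}\label{cond}
\delta_r+\theta_r<1,
\end{equation}
then $x$ is the unique minimizer of (\ref{Pw}) for every $w\in[0,1]$.
\end{theorem}

\noindent\textit{Proof}: Otherwise some $h\ne0$ satisfies $Ah=0$ and $\|x+h\|_{1,w}\le\|x\|_{1,w}$. Outside the $r$-element set $S=T\cup\Delta$, the vector $x$ vanishes and the weights equal $1$, so the triangle inequality gives
\begin{equation}\label{cone}
\|h_{S^c}\|_1\le\|h_S\|_{1,w}\le\|h_S\|_1 .
\end{equation}
Let $L$ index the $r$ largest of the numbers $|h_i|$, with ties broken arbitrarily. Scale $h$ so that $\|h_L\|_2^2=r$, which preserves (\ref{cone}) and $Ah=0$. Then
\begin{equation}\label{tail}
|h_i|\le1\ \text{ for } i\notin L,\qquad \sum_{i\notin L}|h_i|\le r.
\end{equation}
Indeed, $rh_i^2\le\|h_L\|_2^2$ for $i\notin L$, and (\ref{cone}) with the choice of $L$ gives $\|h_{L^c}\|_1\le\|h_L\|_1\le\sqrt r\,\|h_L\|_2$.

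Put $g_i=\langle Ah_L,a_i\rangle$. Let $M$ index the $r$ largest of the numbers $|g_i|$ with $i\notin L$, and let $\beta=\min_{i\in M}|g_i|$. As $Ah_L=-Ah_{L^c}$, we have
\begin{align}
(1-\delta_r)\,r&\le\|Ah_L\|_2^2=-\sum_{i\notin L}g_ih_i \label{start}\\
&\le\beta\sum_{i\notin L}|h_i|+\sum_{i\notin L}\big(|g_i|-\beta\big)|h_i| \notag\\
&\le\beta r+\sum_{i\in M}\big(|g_i|-\beta\big)=\sum_{i\in M}|g_i| \label{key}\\
&=\langle Ah_L,A\sgn(g_M)\rangle\le\theta_r\,r. \notag
\end{align}
Step (\ref{key}) follows from (\ref{tail}), because $|g_i|-\beta$ is nonnegative on $M$ and nonpositive on the rest of $L^c$. The last step is (\ref{roc}) for two disjointly supported $r$-sparse vectors of 2-norm at most $\sqrt r$. Thus $\delta_r+\theta_r\ge1$, contrary to (\ref{cond}). \qed

\begin{remark}
As in \cite{CT} and \cite{NSS}, the use of $\theta_r$ presupposes $2r\le n$, so the set $M$ exists. If (\ref{roc}) is taken to define $\theta_r$ for $2r>n$ as well, the proof holds in that case with $M=L^c$ and $\beta=0$.
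\end{remark}

\begin{remark}
Condition (\ref{cond}) is due to Cai and Zhang, and Theorem \ref{main} can also be deduced from Theorem \ref{thmCZ} through (\ref{cone}) and the null space property. The contribution here is the short proof, whose ingredients have the following origins. Inequalities such as (\ref{cone}) are standard \cite{FMSY}, \cite{MS}. The bounds (\ref{tail}) and the starting point (\ref{start}) are those of \cite{CZ}, \cite{CL}. Step (\ref{key}) is the finite form of the classical bathtub principle \cite[Theorem 1.14]{LL}, also familiar as the duality for Ky Fan norms \cite[Chapter IV]{Bh}. Singling out the columns of large correlation has a precedent in the exceptional sets of \cite{CT}. A new such set is needed there at every stage of the iteration, whereas one suffices here.
\end{remark}

\begin{remark}
The proof may be compared with the three earlier routes to Theorem \ref{thmNSS} that we know.
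\begin{enumerate}
\item The route of \cite{CT} and \cite{NSS}, also presented in the recent text \cite[Section 5.3]{Lu}, inverts Gram submatrices and sums an infinite series to obtain a certificate. It then analyzes a case of equality to obtain uniqueness. None of these steps occurs above.
\item The textbook argument \cite[Theorem 6.9]{FR} cuts the sorted tail into blocks, applies (\ref{roc}) to each block, bounds each block by its predecessor, and sums. This yields $\delta_r+2\theta_r<1$. To reach Theorem \ref{thmNSS}, one must also carry the weights through the estimate, which gives $\delta_r+(1+\rho)\theta_r<1$. The proof above applies (\ref{roc}) once, uses only that the weights on $S$ lie in $[0,1]$, and has a weaker hypothesis.
\item The route of \cite{CZ} and \cite{CL} depends on Lemma \ref{lemCZ}. That lemma is proved by an induction that splits $v$ into sparser vectors, and it also follows from the convex decomposition theorem of \cite{CZ2}, \cite{XX}. Above, step (\ref{key}) and the single explicit vector $\sgn(g_M)$ replace the lemma and its proof.
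\end{enumerate}
\end{remark}

Unlike (\ref{condNSS}), condition (\ref{cond}) does not become easier to meet as $w$ decreases. Such a dependence is not needed for Theorem \ref{thmNSS}, but it can be recovered by applying step (\ref{key}) to squares.

\begin{theorem}\label{refined}
Let $w\in[0,1]$. If
\begin{equation}\label{condw}
\delta_r+\sqrt{\rho}\;\theta_r<1,
\end{equation}
then $x$ is the unique minimizer of (\ref{Pw}).
\end{theorem}

\noindent\textit{Proof}: Suppose not, and take $h,S,L,g,M,\beta$ as in the previous proof. By (\ref{cone}) and the Cauchy--Schwarz inequality,
$$
\|h_{L^c}\|_1\le\|h_{S^c}\|_1\le\sqrt{kw^2+u}\,\|h_S\|_2\le\rho r.
$$
By (\ref{roc}), $\|g_M\|_2^2=\langle Ah_L,Ag_M\rangle\le\theta_r\sqrt r\,\|g_M\|_2$. Step (\ref{key}), with $g_i^2$ and $\beta^2$ in place of $|g_i|$ and $\beta$, therefore gives
$$
\sum_{i\notin L}g_i^2|h_i|\le\beta^2r+\sum_{i\in M}(g_i^2-\beta^2)=\|g_M\|_2^2\le\theta_r^2\,r.
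$$
Applying the Cauchy--Schwarz inequality to (\ref{start}), we obtain
$$
(1-\delta_r)\,r\le\|h_{L^c}\|_1^{1/2}\Big(\sum_{i\notin L}g_i^2|h_i|\Big)^{1/2}\le\sqrt\rho\;\theta_r\,r,
$$
contrary to (\ref{condw}). \qed

\begin{remark}
For $w=1$ and $T\subseteq N$, we have $\rho=1$ and $r=|N|$. Then (\ref{condNSS}) is the condition of Theorem \ref{thmCT}, while (\ref{condw}) is the sharp condition of Theorem \ref{thmCZ}.

For $w=0$, condition (\ref{condw}) becomes
$$
\delta_{k+u}+\Big(\frac{u}{k+u}\Big)^{1/4}\theta_{k+u}<1.
$$
Weight-dependent conditions of this type appear in \cite{CL}, and Lemma \ref{lemCZ} would give (\ref{condw}) with $\rho$ rounded up to a multiple of $1/r$. We do not claim that (\ref{condw}) is optimal for $w<1$.
\end{remark}

\section{Conclusion}
The uniqueness theorem of \cite{NSS} for weighted 1-norm minimization has been proved for all $w\in[0,1]$ directly from the definitions of $\delta_{k+u}$ and $\theta_{k+u}$. Selecting the largest correlations makes it unnecessary to construct a certificate or to decompose the tail of a null vector. The argument requires only $\delta_{k+u}+\theta_{k+u}<1$, and a small variation of it relaxes this condition further when the weight is below $1$.

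\end{document}
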